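\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\blank}{\mathsf{blank}}
\newcommand{\junk}{\mathsf{junk}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\off}{\mathsf{off}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Leak}{Leak}
\DeclareMathOperator{\rd}{rd}

\begin{document}

\begin{abstract}
In this paper, we study initial-state, current-state, $K$-step, and infinite-step opacity of the linear system $(z,w)\mapsto(\lambda z,w)$ on $\CC\times\R^m$ with finitely many outputs, where $\lambda\ne0$ is algebraic. This is a planar scaled rotation with $m$ static parameters. If $|\lambda|=1$ or the angle of $\lambda$ is a rational multiple of $\pi$, we show that all four notions are \emph{decidable} for semialgebraic initial sets, secrets, and output maps, even when no finite bisimulation exists. For every other $\lambda$, we show that all four are \emph{undecidable} already for polyhedral data, provided that $m\ge2$ when $|\lambda|<1$ and $m\ge3$ when $|\lambda|>1$. In particular, opacity is undecidable for a fixed diagonalizable rational $4\times4$ matrix whose trajectories all converge and whose reachability problem is decidable.
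\end{abstract}

\title[Opacity of scaled rotations with static parameters]{Opacity of scaled rotations with static parameters: (Un)decidability beyond finite bisimulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A system is opaque if an intruder who knows its model and watches its outputs can never be certain that it has been in a secret state. Depending on which instant is protected, one speaks of initial-state, current-state, $K$-step, or infinite-step opacity; see \cite{Yin26} for an overview. These properties are decidable for finite automata (cf.\ \cite{YL17}). Opacity is undecidable for general transition systems \cite{BKMR08} and for labeled Petri nets \cite{TLSG17,MY19}.

Zhang, Yin, and Zamani \cite{ZYZ} proposed to verify opacity of an infinite transition system on a finite quotient, and identified bisimulation relations under which this is correct. They demonstrate the method on a planar system made of three scaled quarter-turns, with polygonal outputs. After one quadrant is rescaled, that system is simply $z\mapsto\ii z$, and its quotient is finite because $\ii^4=1$. This raises the question of what happens for other gains and other angles. When the finite quotient disappears, does opacity become undecidable, or is it only the method that stops working?

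The literature on opacity of continuous-state systems does not answer this. The results of \cite{RCM,JK} concern linear output maps. The finite abstractions of \cite{YZL} concern incrementally stable systems and approximate opacity, with a loss of precision. The closest decidability results that we know concern a different problem. Karimov, Kelmendi, Ouaknine, and Worrell \cite{KKOW} ask whether some orbit of a linear map from a semialgebraic set visits a target a given number of times. They prove that this is decidable for planar rotations and undecidable in dimension $10$, and they point out that their undecidability proof needs a non-diagonalizable matrix.

We consider the map $(z,w)\mapsto(\lambda z,w)$, where $\lambda\ne0$ is algebraic and $w\in\R^m$ is a vector of static parameters, for instance sensor thresholds unknown to the intruder. The initial set, the secret, and a finite-valued output map form the input of the problem. Two conditions matter: \emph{unit gain}, i.e., $|\lambda|=1$, and \emph{rational angle}, i.e., $\arg\lambda\in\pi\Q$. We prove the following.
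\begin{enumerate}
\item A finite opacity-preserving quotient exists for all semialgebraic data if and only if \emph{both} conditions hold.
\item If \emph{at least one} condition holds, then the four notions of opacity are decidable for semialgebraic data and every $m$.
\item If \emph{neither} holds, then the four notions are undecidable for polyhedral data, provided that $m\ge2$ when $|\lambda|<1$ and $m\ge3$ when $|\lambda|>1$.
\end{enumerate}
For $m\ge3$ this is a complete classification. Already for $m=2$, an undamped oscillator with an irrational angle can be verified exactly, while an arbitrarily small damping makes verification impossible. To our knowledge, neither the decidability for irrational rotations nor the undecidability for a diagonalizable matrix was known. When neither condition holds, the smaller values of $m$ remain open.

The difficulty is that a secret is revealed only when \emph{all} non-secret trajectories have been excluded, and the number of observations needed for this is unbounded. Under unit gain, we prove that only boundedly many of these observations must occur at exact times; the others can be replaced by density of the orbit. When neither condition holds, the orbit is a spiral, and its visits to a fixed strip can spell any finite word of letters and approximate real values. We let the secret state spell a candidate solution of Post's correspondence problem, and let the parameters of a non-secret state point to an error in it. The secret is revealed exactly when there is no error to point to.

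Several ingredients have earlier sources. The three regimes (rational angle, unit gain, spiral) are those of the model theory of the real field with a cyclic multiplicative group: the first two are tame \cite{vdD,BZ}, and the third defines the integers \cite{Hie}. We use the first of these results directly. The last concerns arbitrary first-order formulas with multiplication, and we do not use it; in our setting each trajectory is tested only by affine inequalities, and two trajectories are compared only through their outputs. Encoding a computation in a word with data and letting an adversary guess an error is a standard device for timed and register automata \cite{AD,NSV}.

Section \ref{sec:pre} fixes the model. Section \ref{sec:quot} determines when finite quotients always exist. Section \ref{sec:dec} gives the decision procedures, and Section \ref{sec:undec} proves undecidability. In Section \ref{sec:ex} we revisit the example of \cite{ZYZ} with an irrational angle, and Section \ref{sec:conc} lists what remains open.

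\section{Preliminaries}\label{sec:pre}

Our notation is as follows:
\begin{itemize}
\item $\N=\{0,1,\dots\}$, and $[a,b]=\{a,a+1,\dots,b\}$ for integers $a\le b$;
\item $\CC$: the complex plane, identified with $\R^2$, with imaginary unit $\ii$;
\item $\T$: the unit circle; a \emph{ball} in $\T$ is a set $B(c,\varepsilon)=\{g\in\T\mid|g-c|<\varepsilon\}$;
\item $gx=(gz,w)$ for $g\in\CC$ and $x=(z,w)\in\CC\times\R^m$.
\end{itemize}

A set is \emph{semialgebraic} (resp.\ \emph{polyhedral}) if it is a finite Boolean combination of polynomial (resp.\ affine) inequalities. Sets given as input have real algebraic coefficients. We use the following standard facts \cite{BPR}. The real field has effective quantifier elimination, so its first-order theory is decidable. A countable semialgebraic set is finite. In a semialgebraic family of finite sets the cardinalities are bounded, and a bound can be found by testing $1,2,\dots$ in turn. The domain of a semialgebraic function can be effectively partitioned into finitely many semialgebraic sets on each of which the function is continuous.

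\begin{definition}
Let $\lambda\ne0$ be an algebraic number and $m\in\N$. A $(\lambda,m)$-system $\Sigma=(X_0,S,h)$ has state set $X=\CC\times\R^m$ and transitions $x\to\lambda x$, and is specified by
\begin{itemize}
\item a set $X_0\subseteq X$ of initial states,
\item a set $S\subseteq X$ of secret states, and
\item an output map $h:X\to Y$ into a finite set $Y$.
\end{itemize}
It is semialgebraic (resp.\ polyhedral) if $X_0$, $S$, and all sets $h^{-1}(y)$ are.
\end{definition}

This is a total transition system with a single input in the sense of \cite{ZYZ}. For such systems, the definitions of opacity in \cite{ZYZ} take the following form.

\begin{definition}[Opacity]\label{def:op}
For $0\le i\le n$, let $\Leak(i,n)$ be the statement that there is $x\in X_0$ such that
\[
\text{for all }x'\in X_0,\quad
\bigl(h(\lambda^jx')=h(\lambda^jx)\text{ for all }j\in[0,n]\bigr)\Rightarrow\lambda^ix'\in S.
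\]
System $\Sigma$ is
\begin{enumerate}
\item initial-state opaque if $\Leak(0,n)$ fails for all $n$;
\item current-state opaque if $\Leak(i,i)$ fails for all $i$;
\item $K$-step opaque, for a given $K\ge1$, if $\Leak(i,i+K)$ fails for all $i$;
\item infinite-step opaque if $\Leak(i,n)$ fails for all $i\le n$.
\end{enumerate}
\end{definition}

Taking $x'=x$ shows that a witness $x$ satisfies $\lambda^ix\in S$. Since $\Leak(i,n)$ implies $\Leak(i,n+1)$, item (3) also covers all delays below $K$. For a semialgebraic system and fixed $i,n$, the statement $\Leak(i,n)$ is a first-order sentence over the real field, hence decidable.

We say that $\lambda$ has \emph{unit gain} if $|\lambda|=1$, and \emph{rational angle} if $\lambda/|\lambda|$ is a root of unity. When the angle is irrational, the nonnegative powers of $\lambda/|\lambda|$ are dense in $\T$, and a sign sensor reveals the direction of $z$.

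\begin{lemma}\label{lem:dir}
Let $\lambda$ have irrational angle, and let $z,z_1,z_2,\dots$ be nonzero complex numbers. Assume that, for all $N$ and $k\in[0,N]$, $\im(\lambda^kz)>0$ implies $\im(\lambda^kz_N)\ge0$. Then $z_N/|z_N|\to z/|z|$.
\end{lemma}

\begin{proof}
Suppose that a subsequence of $z_N/|z_N|$ converges to $u\ne z/|z|$. The set of $g\in\T$ with $\im(gz)>0>\im(gu)$ is open and nonempty, so it contains $(\lambda/|\lambda|)^k$ for some $k\in\N$. This contradicts the assumption for large $N$ in the subsequence.
\end{proof}

\section{Existence of Finite Opacity-Preserving Quotients}\label{sec:quot}

Let $\sim$ be an equivalence relation on $X$ such that $x\sim x'$ implies $h(x)=h(x')$, $x\in S\Leftrightarrow x'\in S$, and $\lambda x\sim\lambda x'$. By \cite[Section 3]{ZYZ}, the quotient map is then an infinite-step opacity-preserving bisimulation, and $\Sigma$ has any one of the four opacity properties if and only if its quotient does. If such a relation has finitely many classes, we say that $\Sigma$ has a \emph{finite opacity-preserving quotient}.

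\begin{proposition}\label{prop:quot}
If $\lambda$ has unit gain and rational angle, then every $(\lambda,m)$-system has a finite opacity-preserving quotient. Otherwise, for every $m$, some infinite-step opaque polyhedral $(\lambda,m)$-system is not bisimilar to any finite system.
\end{proposition}

\begin{proof}
If $\lambda^q=1$, let $x\sim x'$ when $\lambda^jx$ and $\lambda^jx'$ have the same output and the same membership in $S$ for all $j\in[0,q-1]$. This relation has the required properties.

For the second statement take $X_0=X$, and let $\|z\|_\infty=\max\{|\re z|,|\im z|\}$. If the angle is irrational, let $h$ indicate whether $\im z>0$, and let $S=\{\|z\|_\infty\ge1\}$. Multiplying a trajectory by a small positive number preserves its outputs and makes it non-secret at any prescribed time. By Lemma \ref{lem:dir}, distinct directions give distinct output sequences.

If $|\lambda|\ne1$, let $h$ indicate whether $\|z\|_\infty\ge1$, and let $S=\{\re z>0\}$. Replacing $z$ by $-z$ shows opacity. Each output sequence is eventually constant, and its last change can be arbitrarily late.

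In both cases there are infinitely many output sequences. Two states related by a bisimulation to the same state of another system have the same output sequence, so the other system cannot be finite.
\end{proof}

\section{Verification of Opacity Without Finite Quotients}\label{sec:dec}

In this section, we show that either of the two conditions alone suffices for decidability.

\subsection{Rational angle}

For a real algebraic $\eta>1$, the first-order theory of the real field with a predicate for $\eta^{\Z}$ is decidable. This is due to van den Dries \cite{vdD} for $\eta=2$; for other bases see \cite[Section 4]{AY} and the account in \cite{GM}. The first case follows at once.

\begin{theorem}\label{thm:rat}
If $\lambda$ has rational angle, then the four notions of opacity are decidable for semialgebraic $(\lambda,m)$-systems.
\end{theorem}

\begin{proof}
Choose $q\ge1$ with $\xi=\lambda^q>0$. Let $\eta=\max\{\xi,1/\xi\}$ if $\xi\ne1$, and $\eta=2$ otherwise. Represent the time $n=qe+r$, where $r\in[0,q-1]$, by the pair $(\eta^e,r)$. The set of these pairs, the order of times, the map $n\mapsto n+K$, and the map $n\mapsto\lambda^n=\xi^e\lambda^r$ are all definable using $\eta^\Z$. Hence each item of Definition \ref{def:op} is a sentence of a decidable theory.
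\end{proof}

\subsection{Piercing semialgebraic subsets of the circle}

Under unit gain, each non-secret trajectory is distinguished from the true one on a semialgebraic set of phases, and the intruder needs finitely many powers of $\lambda$ that meet all these sets. The next lemma bounds the number of phases that have to be attained exactly.

\begin{lemma}\label{lem:pierce}
Let $V_p$ be a semialgebraic family of sets indexed by $p$, and let $D_{p,v}\subseteq\T$, $v\in V_p$, be a semialgebraic family indexed by $(p,v)$. One can compute $M\ge1$ with the following property. For every $p$ and every finite $F\subseteq\T$ that meets $D_{p,v}$ for all $v\in V_p$, there are $F'\subseteq F$ with $|F'|\le M$ and $\varepsilon>0$ such that each $D_{p,v}$ meets $F'$ or contains a ball of radius $\varepsilon$.
\end{lemma}

\begin{proof}
Compute a bound $s\ge1$ on the number of boundary points of the sets $D_{p,v}$. Each of these sets then has at most $s$ connected components. Let $W_p$ be the set of $c\in\T^s$ for which there is $e\in\T^s$ such that, for every $\varepsilon>0$, some $v\in V_p$ satisfies
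\begin{equation}\label{eq:limit}
D_{p,v}\subseteq\bigcup_{j=1}^sB(e_j,\varepsilon)
\quad\text{and}\quad
D_{p,v}\cap\{e_1,\dots,e_s\}\subseteq\{c_1,\dots,c_s\}.
\end{equation}
Let $P_p$ be the set of $\gamma\in\T$ such that, for some $j$, the slice $\{c\in W_p\mid c_j=\gamma\}$ has nonempty interior relative to $W_p$. Both families are semialgebraic. For fixed $j$ the slices are pairwise disjoint, and $W_p$ is second countable. So $P_p$ is countable, and therefore finite. Compute $M\ge1$ with $|P_p|\le M$ for all $p$.

Fix $p$ and $F$ as in the statement, and put $F'=F\cap P_p$. We first show that every $c\in W_p$ has a coordinate in $F'$. Let $e$ be as in the definition of $W_p$, and take $\varepsilon$ below the distance between any two distinct points of $F\cup\{e_1,\dots,e_s\}$. The set $D_{p,v}$ in \eqref{eq:limit} contains a point of $F$. That point must be some $e_j$, and hence is a coordinate of $c$. Thus finitely many slices, with values in $F$, cover $W_p$. They are closed in $W_p$, and those with values outside $P_p$ are nowhere dense. The union of the remaining slices is therefore closed and dense, so it equals $W_p$.

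Now suppose that no $\varepsilon$ works for $F'$. Then for each $n\ge1$ some $D_n=D_{p,v_n}$ avoids $F'$ and contains no ball of radius $1/n$. The diameters of the components of $D_n$ tend to zero. Choose $e^n\in\T^s$ with a coordinate in each component of $D_n$, and pass to a subsequence with $e^n\to e$. Let $c_j=e_j$ if $e_j\notin F'$, and let $c_j$ be any point outside $F'$ otherwise. For every $\varepsilon>0$, \eqref{eq:limit} holds with $v=v_n$ and $n$ large. So $c$ lies in $W_p$ and has no coordinate in $F'$, a contradiction.
\end{proof}

\subsection{Powers in semialgebraic sets}

For $\mathbf n\in\N^s$, write $\lambda^{\mathbf n}=(\lambda^{n_1},\dots,\lambda^{n_s})$. A \emph{linear set} is a set $\mathbf b+\N\mathbf p_1+\dots+\N\mathbf p_r$ with base $\mathbf b\in\N^s$ and periods $\mathbf p_j\in\N^s$. Every Presburger-definable subset of $\N^s$ is effectively a finite union of linear sets \cite{GS}.

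Finding a tuple $\lambda^{\mathbf n}$ in a semialgebraic set is also the task behind the rotation case of \cite{KKOW}, and the structure of equations in powers of $\lambda$ is well known (cf.\ \cite{BZ}). We include a proof of the form that we need.

\begin{lemma}\label{lem:pow}
Let $\lambda$ have unit gain and irrational angle. Given a semialgebraic $Z\subseteq\T^s$ and a Presburger-definable $Q\subseteq\N^s$, one can compute a representation of $\{\mathbf n\in Q\mid\lambda^{\mathbf n}\in Z\}$ as a finite, possibly empty, union of nonempty sets
\[
\{\mathbf n\in\mathcal L\mid\lambda^{\mathbf n}\in O\},
\]
where $\mathcal L$ is linear and $O\subseteq\T^s$ is open and semialgebraic.
\end{lemma}

\begin{proof}
We first show that, for nonzero algebraic $a_1,\dots,a_t$, the set of integer solutions of
\begin{equation}\label{eq:unit}
a_1\lambda^{e_1}+\dots+a_t\lambda^{e_t}=0
\end{equation}
is effectively Presburger-definable. This is clear for $t\le1$. Since $\lambda$ is not a root of unity, Kronecker's theorem gives an absolute value $|\cdot|_*$ of the number field $\Q(\lambda,a_1,\dots,a_t)$ with $|\lambda|_*>1$, and one can compute such an absolute value. Take $C$ with $|\lambda|_*^C>t\max_j|a_j|_*/\min_j|a_j|_*$. In a solution of \eqref{eq:unit}, the two largest exponents differ by at most $C$, since otherwise one term dominates the sum of the others. Split into the finitely many cases $e_j-e_k=\delta$ with $j\ne k$ and $\delta\in[0,C]$. In each case, merge the two terms, discard the result if it is zero, and apply induction on $t$.

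Write $Z$ as a finite union of sets $\{P=0\}\cap O$, with $P$ a polynomial and $O$ open. On $\T^s$, $P$ is a Laurent polynomial in the $s$ complex coordinates. So $P(\lambda^{\mathbf n})=0$ has the form \eqref{eq:unit}, with exponents linear in $\mathbf n$. Decompose its set of solutions in $Q$ into linear sets $\mathcal L$.

It remains to discard the empty pieces. The tuples $(\lambda^{k_1},\dots,\lambda^{k_r})$, $k_j\in\N$, are dense in $\T^r$. Hence the closure of $\{\lambda^{\mathbf n}\mid\mathbf n\in\mathcal L\}$ is the semialgebraic set
\[
\{\lambda^{\mathbf b}g_1^{\mathbf p_1}\cdots g_r^{\mathbf p_r}\mid g_1,\dots,g_r\in\T\},
\]
where products are taken coordinatewise. The piece is nonempty if and only if this set meets $O$, which is decidable.
\end{proof}

\subsection{Unit gain}

\begin{theorem}\label{thm:unit}
If $|\lambda|=1$, then the four notions of opacity are decidable for semialgebraic $(\lambda,m)$-systems.
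\end{theorem}

\begin{proof}
By Theorem \ref{thm:rat}, we may assume that the angle is irrational. For $p=(x,g)\in X_0\times\T$, let
\[
V_p=\{x'\in X_0\mid gx'\notin S\},\qquad
D_{p,x'}=\{\gamma\in\T\mid h(\gamma x)\ne h(\gamma x')\}.
\]
Then $x$ witnesses $\Leak(i,n)$ if and only if $\{\lambda^0,\dots,\lambda^n\}$ meets $D_{p,x'}$ for $p=(x,\lambda^i)$ and all $x'\in V_p$. Let $M$ be given by Lemma \ref{lem:pierce}.

Define $\beta(g,\gamma_1,\dots,\gamma_M)$ as the supremum of the numbers $0<\varepsilon\le1$ with the following property: for some $x\in X_0$, each set $D_{(x,g),x'}$, $x'\in V_{(x,g)}$, contains some $\gamma_j$ or a ball of radius $\varepsilon$. Put $\beta=0$ if there is no such $\varepsilon$. The function $\beta$ is semialgebraic on $\T^{M+1}$. Let $N(\varepsilon)$ be such that $\{\lambda^0,\dots,\lambda^{N(\varepsilon)}\}$ meets every ball of radius $\varepsilon$. Writing $\mathbf n=(i,n_1,\dots,n_M)$, we have:
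\begin{itemize}
\item[(a)] If $\Leak(i,n)$ holds, then $\beta(\lambda^{\mathbf n})>0$ for some $n_1,\dots,n_M\in[0,n]$.
\item[(b)] If $\beta(\lambda^{\mathbf n})>\varepsilon>0$, then $\Leak(i,n)$ holds for all $n\ge\max\{i,n_1,\dots,n_M,N(\varepsilon)\}$.
\end{itemize}
Here (a) follows from Lemma \ref{lem:pierce}, and (b) from the definitions.

Consequently, infinite-step opacity fails if and only if $\beta(\lambda^{\mathbf n})>0$ for some $\mathbf n\in\N^{M+1}$. Initial-state opacity fails if and only if there is such an $\mathbf n$ with $i=0$. Lemma \ref{lem:pow} decides both questions.

We now treat $K$-step opacity, including current-state opacity as the case $K=0$. Partition $\{\beta>0\}$ into finitely many semialgebraic sets $Z$ on which $\beta$ is continuous. Apply Lemma \ref{lem:pow} to each $Z$, with
\[
Q=\{\mathbf n\in\N^{M+1}\mid n_j\le i+K\text{ for all }j\in[1,M]\}.
\]

Suppose that one of the resulting pieces $(\mathcal L,O)$ has a period $\mathbf p$ with positive first coordinate. Fix $\mathbf n^*$ in this piece, and let $\varepsilon=\beta(\lambda^{\mathbf n^*})/2$. There are arbitrarily large $k$ with $\lambda^k$ arbitrarily close to $1$. For such $k$ and $\mathbf n=\mathbf n^*+k\mathbf p$, the point $\lambda^{\mathbf n}$ is close to $\lambda^{\mathbf n^*}$ and thus lies in $O$. Hence $\mathbf n\in Q$ and $\lambda^{\mathbf n}\in Z$, and $\beta(\lambda^{\mathbf n})>\varepsilon$ by continuity. The first coordinate $i$ of $\mathbf n$ eventually exceeds $N(\varepsilon)$. Then (b) gives $\Leak(i,i+K)$, and $\Sigma$ is not opaque.

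If there is no such period, then by (a), $\Leak(i,i+K)$ can hold only when $i$ is the first coordinate of one of the finitely many bases. We test these values of $i$ directly.
\end{proof}

\section{Undecidability of Opacity for Spirals}\label{sec:undec}

We reduce from Post's correspondence problem (PCP). An instance consists of pairs $(u_1,v_1),\dots,(u_s,v_s)$ of nonempty words over $\{0,1\}$. It is solvable if $u_{j_1}\cdots u_{j_k}=v_{j_1}\cdots v_{j_k}$ for some nonempty sequence of indices. Solvability is undecidable \cite{Post}.

\subsection{Data words and their faults}

Fix a PCP instance. Consider the regular language
\[
{\vdash}^{(1)}\,{\vdash}^{(2)}\,
\bigl(u_1^{(1)}v_1^{(2)}+\dots+u_s^{(1)}v_s^{(2)}\bigr)^{+}\,
{\dashv}^{(1)}\,{\dashv}^{(2)},
\]
where a superscript assigns each symbol to \emph{track} $1$ or $2$. The instance is solvable if and only if the two tracks of some word of this language spell the same string. Annotate each symbol with the residue modulo $3$ of its position on its track, and with the preceding symbol on its track (a new symbol $\circ$ if there is none). The annotated language is still regular. Fix a finite automaton for it without empty transitions, and let $\Lambda$ be its set of transitions. We call the elements of $\Lambda$ \emph{letters}. Each letter has a track, a symbol, a preceding symbol, and a residue.

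A letter $\ell$ of track $1$ is \emph{compatible} with a letter $\ell'$ of track $2$ in either of two cases:
\begin{itemize}
\item they have the same residue and the same symbol;
\item the residue of $\ell$ is that of $\ell'$ plus one, and the preceding symbol of $\ell$ is the symbol of $\ell'$.
\end{itemize}

\begin{definition}
A data word is a sequence $(\ell_1,t_1)\cdots(\ell_n,t_n)$, $n\ge1$, of letters $\ell_c\in\Lambda$ and values $t_c\in\R$. It is valid if
\begin{itemize}
\item[(V1)] $\ell_1\cdots\ell_n$ is an accepting run of the automaton;
\item[(V2)] the values strictly increase along each track;
\item[(V3)] for every $d\in\R$ such that both tracks have an entry of value at most $d$, the last such entries of the two tracks have compatible letters.
\end{itemize}
\end{definition}

Validity depends only on the letters and on the relative order of the values.

\begin{lemma}\label{lem:pcp}
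A valid data word exists if and only if the PCP instance is solvable. In that case there is one whose values are distinct and lie in $(1,2)$.
\end{lemma}

\begin{proof}
Given a solution, take an accepting run with equal tracks. Assign increasing values in $(1,2)$ to the first entry of track $1$, the first of track $2$, the second of track $1$, the second of track $2$, and so on. The pairs of track positions in (V3) are then of the form $(j,j)$ or $(j+1,j)$, so the word is valid.

Conversely, take a valid word with tracks $p_1p_2\cdots$ and $q_1q_2\cdots$, and put $p_0=\circ$. Let $i(d)$ and $j(d)$ count the entries of value at most $d$ on tracks $1$ and $2$. By (V2), these are the positions of the last such entries, and each jump of either function has size one. Let $d_0$ be the least $d$ at which both are positive. For $d\ge d_0$, (V3) gives $\delta\in\{0,1\}$ with
\[
i(d)-j(d)\equiv\delta\pmod3,\qquad p_{i(d)-\delta}=q_{j(d)}.
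\]
At $d_0$, one of $i,j$ equals $1$. If $j=1$, then $p_{i-\delta}={\vdash}$, so $i-\delta=1$. If $i=1$, then $\delta=0$ because $q_j\ne\circ$, so $q_j={\vdash}$ and $j=1$. In both cases $j(d_0)=1$ and $i(d_0)-j(d_0)\in\{0,1\}$.

As $d$ increases, $i-j$ changes by at most one at a time and is never congruent to $2$. So it stays in $\{0,1\}$ and equals $\delta$. Hence $p_j=q_j$ for every position $j$ of track $2$. Since $\dashv$ occurs exactly at the end of each track, the tracks are equal.
\end{proof}

The point of this encoding is that every error is located by two positions and one threshold, and can then be confirmed one entry at a time, without memory.

\begin{definition}
A fault is a set $\Phi\subseteq\Lambda\times\{-1,0,1\}^3$. A data word of length $n$ has the fault $\Phi$ at $(a,b,d)$, where $a,b\in[1,n]$ and $d\in\R$, if
\[
\bigl(\ell_c,\ \sgn(c-a),\ \sgn(c-b),\ \sgn(t_c-d)\bigr)\in\Phi
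\quad\text{for all }c\in[1,n].
\]
\end{definition}

\begin{lemma}\label{lem:fault}
One can compute faults $\Phi_0,\dots,\Phi_{T-1}$ such that a valid data word has none of them, and every other data word has one of them at some $(a,b,d)$ with $d$ among its values.
\end{lemma}

\begin{proof}
We use one fault for each of the following conditions:
\begin{enumerate}
\item $\ell_a$ does not leave an initial state, and there is no $c<a$;
\item $\ell_a$ does not enter an accepting state, and there is no $c>a$;
\item for each pair $(\ell,\ell')$ of transitions that cannot be consecutive: $\ell_a=\ell$, $\ell_b=\ell'$, $a<b$, and there is no $c$ with $a<c<b$;
\item for each track: $a$ and $b$ lie on that track, $a<b$, and $t_a\ge d\ge t_b$;
\item for each incompatible pair $(\ell,\ell')$ from tracks $1$ and $2$: $\ell_a=\ell$, $\ell_b=\ell'$, $t_a\le d$, $t_b\le d$, and $t_c>d$ for all $c>a$ on track $1$ and all $c>b$ on track $2$.
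\end{enumerate}
Each condition is expressed by forbidding certain quadruples. For example, $a<b$ is expressed by forbidding those with second entry $0$ and third entry different from $-1$. Conditions (1)--(3) are exactly the violations of (V1), (4) those of (V2), and (5) those of (V3). In every case one may take $d=\max\{t_a,t_b\}$.
\end{proof}

\subsection{Writing a data word on a spiral}

We next show that the successive visits of a spiral to a half-strip can be prescribed, with no unwanted visits in between.

\begin{lemma}\label{lem:write}
Let $\mu=\rho e^{\ii\theta}$ with $\rho>1$ and $\theta/\pi\notin\Q$. Let $G>1$ and
\begin{equation}\label{eq:H}
H>20\Bigl(1+\log_\rho(2G^2)+\frac{\rho}{\rho-1}\Bigr),
\end{equation}
and put $E=\{z\in\CC\mid 1/G<\re z<G,\ \im z>H\re z\}$. For all nonempty open intervals $J_1,\dots,J_n\subseteq(1/G,G)$, there are $z_*\in\T$ and integers $k_1<\dots<k_n$ such that
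\[
\{k\in\Z\mid k\le k_n,\ \mu^kz_*\in E\}=\{k_1,\dots,k_n\}
\]
and $\re(\mu^{k_c}z_*)\in J_c$ for all $c\in[1,n]$.
\end{lemma}

\begin{proof}
We work with angles in $\R/2\pi\Z$, and write $|A|$ for the length of an arc or interval $A$. Let $I_k=\{\varphi\mid\mu^ke^{\ii\varphi}\in E\}$ and $\alpha_k=\pi/2-k\theta$. With $\delta=\alpha_k-\varphi$, we have $\mu^ke^{\ii\varphi}=\rho^k(\sin\delta+\ii\cos\delta)$. Hence $I_k$ lies within distance
\[
r_k=\min\{1/H,\ 2G\rho^{-k}\}
\]
of $\alpha_k$. The sequence $r_k$ is nonincreasing. Call a pair $(A,p)$, consisting of a nonempty open arc and an integer, \emph{sparse} if
\begin{equation}\label{eq:sparse}
\sum_{j>p,\ I_j\cap A\ne\emptyset}r_j<\frac{|A|}{20}.
\end{equation}

Let $p_0$ be the largest integer with $\rho^{p_0}\le H/G$. All points of $E$ have modulus above $H/G$, so $I_k=\emptyset$ for $k\le p_0$. At most $1+\log_\rho(2G^2)$ integers $k$ satisfy $H/G<\rho^k<2GH$, and the $r_k$ with $\rho^k\ge2GH$ sum to at most $\rho/(H(\rho-1))$. By \eqref{eq:H}, $(A,p_0)$ is sparse for any open arc $A$ of length $1$.

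We claim that, for a sparse pair $(A,p)$, there are arbitrarily large $k$ such that
\begin{equation}\label{eq:fresh}
I_k\subseteq A\quad\text{and}\quad I_k\cap I_j=\emptyset\ \text{ for }p<j<k.
\end{equation}
By Hurwitz's theorem, there are reduced fractions $l/q$ with $q$ arbitrarily large and $|\theta/2\pi-l/q|<1/(2q^2)$. The angles $0,\theta,\dots,(q-1)\theta$ then have mutual distances at least $\pi/q$. Thus at most $4qr_j/\pi$ of the nonzero ones are within $2r_j$ of $0$.

Call $k\in[p+1,p+q]$ bad if $\alpha_k$ is within $2r_j$ of $\alpha_j$ for some $j<k$ occurring in the sum \eqref{eq:sparse}. Since $0<k-j<q$, fewer than $q|A|/(5\pi)$ values of $k$ are bad. By equidistribution, $(1+o(1))\,q|A|/(4\pi)$ values $k\in[p+1,p+q]$ have $\alpha_k$ in the middle half of $A$. Letting $q\to\infty$, we obtain arbitrarily large $k$ that are not bad and have $\alpha_k$ in the middle half of $A$. Once $r_k<|A|/4$, such a $k$ satisfies \eqref{eq:fresh}. This proves the claim.

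Now let $(A,p)$ be sparse and let $J\subseteq(1/G,G)$ be a nonempty open interval. Choose $s$ with $2G\sum_{j>s}\rho^{-j}<|J|/20$. Take $k$ as in \eqref{eq:fresh}, and let
\[
A'=\{\varphi\in I_k\mid\rho^k\sin(\alpha_k-\varphi)\in J\}.
\]
For large $k$, the set $A'$ is an open arc of length at least $|J|\rho^{-k}$. For large $k$ we also have that $2r_k$ is smaller than the distances of $\theta,\dots,s\theta$ from $0$, so $I_{k+1},\dots,I_{k+s}$ do not meet $A'$. Since $\sum_{j>k+s}r_j<|J|\rho^{-k}/20$, the pair $(A',k)$ is sparse. Moreover $A'\subseteq A$, and for $\varphi\in A'$ the only visit to $E$ with exponent in $[p+1,k]$ is at $k$, with real part in $J$.

Apply this step to $J_1,\dots,J_n$ in turn, and take $z_*=e^{\ii\varphi}$ with $\varphi$ in the last arc.
\end{proof}

\subsection{The reduction}

A non-secret state has to name a fault, two positions, and a threshold. The positions are stored in $w_1$ and $w_2$. The fault and the threshold are both stored in the amplitude of $z$.

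\begin{theorem}\label{thm:undec}
Fix an algebraic $\lambda\ne0$ with $|\lambda|\ne1$ and irrational angle. Let $m\ge2$ if $|\lambda|<1$, and $m\ge3$ if $|\lambda|>1$. Then each of the four notions of opacity is undecidable for polyhedral $(\lambda,m)$-systems with secret set $S=\{w_1<0\}$ and coefficients in $\Q(\re\lambda,\im\lambda)$.
\end{theorem}

\begin{proof}
Additional parameters can be ignored, so it suffices to treat the least $m$. Membership in $S$ is constant along trajectories. Hence $\Leak(i,n)$ does not depend on $i$, and the four notions coincide. We construct a system that is opaque if and only if the PCP instance is unsolvable. We first assume $|\lambda|<1$ and $m=2$.

\emph{Construction.} Put $\mu=1/\lambda$ and $\rho=|\mu|$. Identify $\Lambda$ with $[0,L-1]$, where $L\ge2$, and take the faults of Lemma \ref{lem:fault}. Set
\[
G=4^{LT},\qquad g_{\ell,\tau}=4^{\ell+L\tau}\quad(\ell\in\Lambda,\ \tau\in[0,T-1]).
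\]
Choose an integer $H$ satisfying \eqref{eq:H}, let $E$ be as in Lemma \ref{lem:write}, and let $C$ be the cone $\{\im z>H\re z>0\}$. Define the \emph{reading}
\[
\rd(z)=
\begin{cases}
\ell&\text{if }z\in C\text{ and }1<\re z/g_{\ell,0}<2,\\
\junk&\text{for all other }z\in E,\\
\blank&\text{if }z\notin E,
\end{cases}
\]
and the \emph{cells}
\[
E_{\ell,\tau}=\{z\in C\mid 1/2<\re z/g_{\ell,\tau}<2\}.
\]
The cells are pairwise disjoint, and $1/2<\re z<G/2$ on each of them.

Choose a norm on $\CC$ whose unit ball is a rational polygon and which satisfies $|z|\le\|z\|<\rho|z|$ for $z\ne0$. It is strictly monotone along every nonzero orbit. For $v>0$, define
\[
\sigma(z,v)=
\begin{cases}
-1&\text{if }v\le\|\lambda z\|,\\
0&\text{if }\|\lambda z\|<v\le\|z\|,\\
1&\text{if }\|z\|<v.
\end{cases}
\]
If $0<v\le\|z\|$, we say that $v$ \emph{points to} the last time $k^*$ with $\|\lambda^{k^*}z\|\ge v$. Then $\sigma(\lambda^kz,v)=\sgn(k-k^*)$ for all $k$. In particular, $v=\|\lambda^kz\|$ points to $k$.

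Let $X_0$ consist of the states such that, for $j=1,2$, either $w_j\le0$ or $1/G\le w_j\le\|z\|$. The output has two components. The first indicates whether $\im z>0$. The second depends on the kind of the state, which is constant along trajectories.
\begin{itemize}
\item A \emph{secret} state ($w_1<0$) outputs $\rd(z)$.
\item A \emph{silent} state ($w_1=0$) outputs $\blank$.
\item A \emph{guard} ($w_1>0$, $w_2\le0$) outputs $\alarm$ if $\sigma(z,w_1)=0$ and $\rd(z)\ne\junk$. Otherwise it outputs $\rd(z)$.
\item A \emph{checker} ($w_1,w_2>0$) with $z\in E_{\ell,\tau}$ outputs $\ell$ if
\[
\bigl(\ell,\ \sigma(z,w_1),\ \sigma(z,w_2),\ \sgn(\re z-g_{\ell,\tau})\bigr)\in\Phi_\tau,
\]
and $\alarm$ otherwise. If $z$ lies in no cell, it outputs $\alarm$ when $\sigma(z,w_1)=0$ or $\sigma(z,w_2)=0$, and $\blank$ otherwise.
\end{itemize}
This system is polyhedral and computable from the PCP instance.

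\emph{If the instance is unsolvable, the system is opaque.} Let $(z,w)$ be a secret initial state. We find a non-secret initial state with the same infinite output sequence. The orbit of $z$ tends to $0$, so it visits $E$ finitely often. If it never does, use the silent state $(z,0,0)$. If $\rd(\lambda^kz)=\junk$ for some $k$, use the guard $(z,\|\lambda^kz\|,0)$.

Otherwise, let $k_1<\dots<k_n$ be the times of the visits, and put
\[
\ell_c=\rd(\lambda^{k_c}z),\qquad t_c=\re(\lambda^{k_c}z)/g_{\ell_c,0}\in(1,2).
\]
By Lemmas \ref{lem:pcp} and \ref{lem:fault}, this data word has a fault $\Phi_\tau$ at some $(a,b,d)$ with $1<d<2$. Let $\kappa=4^{L\tau}/d$, so that $1/2<\kappa<G/4$, and consider the checker
\[
z'=\kappa z,\qquad w_1'=\|\lambda^{k_a}z'\|,\qquad w_2'=\|\lambda^{k_b}z'\|.
\]
Its first output component agrees with that of $(z,w)$ at all times. At time $k_c$,
\[
\re(\lambda^{k_c}z')/g_{\ell_c,\tau}=t_c/d\in(1/2,2),
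\]
so $\lambda^{k_c}z'\in E_{\ell_c,\tau}$. In particular $1/2<w_j'\le\|z'\|$, and the checker is initial. The quadruple tested at time $k_c$ is $(\ell_c,\sgn(c-a),\sgn(c-b),\sgn(t_c-d))$. It belongs to $\Phi_\tau$, so the checker outputs $\ell_c$.

At any other time $k$, either $\lambda^kz\notin C$, or $\re(\lambda^kz)\le1/G$, or $\re(\lambda^kz)\ge G$. Accordingly, $\lambda^kz'$ lies outside $C$, or has real part below $1/4$, or has real part above $G/2$. So it lies in no cell. Neither parameter points to $k$, and the checker outputs $\blank$, as required.

\emph{If the instance is solvable, the system is not opaque.} Take a valid data word with letters $\ell_1,\dots,\ell_n$ and distinct values in $(1,2)$. Surround the values by pairwise disjoint open subintervals of $(1,2)$, and let $J_c$ be the $c$-th of these multiplied by $g_{\ell_c,0}$. Apply Lemma \ref{lem:write} to the reversed list $J_n,\dots,J_1$, and let $z$ be the point of the last prescribed visit. Since $\lambda=1/\mu$, the forward orbit of $z$ visits $E$ at exactly $n$ times, which we rename $k_1<\dots<k_n$, and $\re(\lambda^{k_c}z)\in J_c$. Thus the values $t_c=\re(\lambda^{k_c}z)/g_{\ell_c,0}$ are distinct, and $(\ell_1,t_1)\cdots(\ell_n,t_n)$ is valid. The secret initial state $x=(z,-1,-1)$ outputs $\ell_c$ at time $k_c$ and $\blank$ at all other times.

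Suppose that the system is opaque. Then for every $N\ge k_n$, some non-secret initial state $x_N=(z_N,w^N)$ has the same outputs as $x$ up to time $N$. Since $x_N$ outputs a letter at time $k_1$, it is a guard or a checker, and $1/2<\re(\lambda^{k_1}z_N)<G$. By Lemma \ref{lem:dir}, the direction of $z_N$ tends to that of $z$. As $\re(\lambda^{k_1}z)>0$, the moduli $|z_N|$ are bounded above and away from zero. Pass to a subsequence with $z_N\to\kappa z$, where $\kappa>0$.

Positive parameters of initial states are at least $1/G$. Since $z_N$ is bounded, the times to which these parameters point are bounded, and hence are at most $N$ for large $N$. At the time pointed to, a guard outputs $\alarm$ or $\junk$, which $x$ never does. So $x_N$ is a checker for large $N$.

A checker does not output $\blank$ at a time pointed to. Hence its parameters point to times $k_a$ and $k_b$ for some $a,b\in[1,n]$. Also $\lambda^{k_c}z_N\in E_{\ell_c,\tau_c}$ for some $\tau_c$. After passing to a further subsequence, $a$, $b$, and all $\tau_c$ are independent of $N$. Taking limits gives
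\[
1/2\le\kappa t_c/4^{L\tau_c}\le2,\qquad\text{hence}\qquad\kappa/2<4^{L\tau_c}<4\kappa.
\]
Since $4^L\ge16$, all $\tau_c$ are equal to one value $\tau$.

The numbers $t_c'=\re(\lambda^{k_c}z_N)/g_{\ell_c,\tau}$ tend to $\kappa t_c/4^{L\tau}$. For large $N$ they are therefore in the same order as the $t_c$, and $(\ell_1,t_1')\cdots(\ell_n,t_n')$ is valid. But the checker raises no alarm at times $k_1,\dots,k_n$, which means that this word has the fault $\Phi_\tau$ at $(a,b,1)$. This contradicts Lemma \ref{lem:fault}.

\emph{The case $|\lambda|>1$, $m=3$.} Now put $\mu=\lambda$. An orbit may visit $E$ infinitely often, and the third parameter is used to switch the sensor off. We make three changes to the construction.
\begin{itemize}
\item Whenever $\|z\|>w_3$, the second output component of every kind of state is a new symbol $\off$.
\item We let $\sigma(z,v)$ be $-1$ if $v\ge\|\lambda z\|$, $0$ if $\|z\|\le v<\|\lambda z\|$, and $1$ if $v<\|z\|$. For $0<\|z\|\le v$, the number $v$ now points to the last $k^*$ with $\|\lambda^{k^*}z\|\le v$, and again $\sigma(\lambda^kz,v)=\sgn(k-k^*)$.
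\item A state is initial if, for $j=1,2$, either $w_j\le0$ or $\|z\|\le w_j\le w_3$.
\end{itemize}

In the unsolvable case, count only the finitely many visits to $E$ before the sensor is off. Give the silent state and the guard the same $w_3$ as the secret state, and give the checker $\kappa w_3$. These states are initial and are off at the same times as the secret state. At all other times the argument above applies.

In the solvable case, apply Lemma \ref{lem:write} to $J_1,\dots,J_n$ in this order, and let $z$ be the point of the first visit. Rename the visiting times $0=k_1<\dots<k_n$, and let $x=(z,-1,-1,\|\lambda^{k_n}z\|)$. Its sensor is off exactly after time $k_n$. For $N>k_n$, the same is true of $x_N$. By the definition of $X_0$, each positive parameter among $w_1^N,w_2^N$ then points to a time in $[0,k_n]$, when the sensor is on. This replaces the use of the lower bound $1/G$, and the rest of the argument is unchanged.
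\end{proof}

Theorems \ref{thm:rat}, \ref{thm:unit}, and \ref{thm:undec} together give the classification.

\begin{corollary}\label{cor:main}
Fix an algebraic $\lambda\ne0$, an integer $m\ge3$, and one of the four notions of opacity. The following are equivalent:
\begin{enumerate}
\item opacity is decidable for polyhedral $(\lambda,m)$-systems;
\item opacity is decidable for semialgebraic $(\lambda,m)$-systems;
\item $\lambda$ has unit gain or rational angle.
\end{enumerate}
For $|\lambda|\le1$, the same holds for $m=2$.
\end{corollary}

\begin{remark}
Let $\lambda=a+b\ii$ with $a,b\in\Q$. The roots of unity in $\Q(\ii)$ are $\pm1$ and $\pm\ii$. Applying this to $\lambda/\bar\lambda$ shows that (3) is equivalent to
\[
ab\,(a^2-b^2)\,(a^2+b^2-1)=0.
\]
For example, $\lambda=(3+4\ii)/10$ and $m=2$ give a normal rational $4\times4$ matrix whose trajectories all converge and for which opacity is undecidable. Reachability of a semialgebraic target $X_1$ is decidable for this matrix. Indeed, it asks whether some $\lambda^n$ lies in the planar semialgebraic set $\{g\in\CC\mid gX_0\cap X_1\ne\emptyset\}$, and semialgebraic reachability is decidable for rational matrices of dimension at most three \cite{AOW}.
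\end{remark}

One more coordinate gives a strict contraction on a bounded set, so incremental stability does not make exact opacity decidable.

\begin{corollary}
There is a normal rational $5\times5$ matrix $A$ of Euclidean operator norm $1/2$ such that each of the four notions of opacity is undecidable for $x\mapsto Ax$, given a bounded polyhedral initial set, a polyhedral secret set, and a finite-valued polyhedral output map.
\end{corollary}

\begin{proof}
Let $\lambda=(3+4\ii)/10$ and $A(z,w,s)=\frac12(\lambda z,w,s)$ on $\CC\times\R^2\times\R$. On the invariant set $\{s>0\}$, the map $P(z,w,s)=(z/s,w/s)$ satisfies $P(Ax)=\lambda P(x)$. Given a polyhedral $(\lambda,2)$-system, pull back $X_0$, $S$, and $h$ by $P$. Intersect the initial set with the cube of side $2$ centered at the origin, and let the output be constant on $\{s\le0\}$. All these data are polyhedral, and $P$ maps the new initial set onto $X_0$. Hence the statements $\Leak(i,n)$ have the same truth values in the two systems, and Theorem \ref{thm:undec} applies.
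\end{proof}

\section{Example}\label{sec:ex}

Let $m=0$, $X_0=\CC$, and
\[
S_s=\{z\in\CC\mid0<\re z\le s,\ 0\le\im z\le s\}.
\]
Let $h(z)=j$ if $z\in\ii^{\,j-1}S_1$ for some $j\in[1,4]$, and $h(z)=5$ otherwise. We take the secret set $S_s$ with $0<s<1$.

For $\lambda=\ii$ and $s=1/2$, this is the system of \cite[Section 6]{ZYZ}, after the change of coordinates that halves the quadrant $\{\re z\le0,\ \im z>0\}$ and fixes all other points. For $\lambda=\ii$, the system is infinite-step opaque for every $s<1$: a secret state $z$ has the same past and future outputs as the non-secret state $z/\|z\|_\infty$.

Now let $\lambda=(3+4\ii)/5$. By Lemma \ref{lem:dir}, the points of $\T$ have pairwise distinct output sequences, so there is no finite bisimulation. We show that each notion of opacity holds if and only if $s\le1/\sqrt2$.

Assume $s\le1/\sqrt2$. A secret state $z$ satisfies $0<|z|\le1$, so it has the same past and future outputs as $u=z/|z|$. The state $u$ is non-secret unless $s=1/\sqrt2$ and $u=e^{\ii\pi/4}$. In that case, $e^{\ii\delta}u$ is non-secret for small $\delta>0$. It has the same outputs as $u$ on any given finite time window once $\delta$ is small enough, because each quadrant contains its clockwise edge. So the system is infinite-step opaque, which implies the other three notions.

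Assume $s>1/\sqrt2$, and let $z=e^{\ii\pi/4}/2$. Let $z_N$ be any state with the same outputs as $z$ up to time $N$. By Lemma \ref{lem:dir}, its direction tends to $e^{\ii\pi/4}$. Moreover $\limsup|z_N|\le1$, since $\re(\lambda^kz_N)\le1$ for $k\le N$ and the directions of $\lambda^kz$ come arbitrarily close to $1$. Hence $z_N\in S_s$ for large $N$, and initial-state opacity fails. The same argument with $\lambda^{-1}$ shows that the trajectory starting at $\lambda^{-N}z$ violates current-state opacity for large $N$. The other two notions then fail as well.

At the critical value $s=1/\sqrt2$, the system is opaque although every state with the same infinite output sequence as $e^{\ii\pi/4}$ is secret. Thus opacity cannot be decided just by checking that every secret state has a bisimilar non-secret state. Lemma \ref{lem:pierce} accounts for limiting cases of this kind.

\section{Conclusion}\label{sec:conc}

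For scaled rotations with an algebraic multiplier and at least three static parameters, we determined exactly when opacity is decidable for polyhedral or semialgebraic data. Finite opacity-preserving quotients are guaranteed only under unit gain \emph{and} rational angle, whereas decidability needs only unit gain \emph{or} rational angle. For damped spirals, two parameters already give undecidability.

We have not settled damped spirals with $m\le1$ or growing spirals with $m\le2$. Our reduction also uses a restricted initial set and an output alphabet that grows with the instance, and we do not know whether either can be avoided in the same dimension.

\end{document}
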